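\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{convention}{Convention}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\ZF}{\mathsf{ZF}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\UT}{\mathsf{UT}}
\newcommand{\KW}{\mathsf{KW}}
\newcommand{\MS}{\mathsf{MS}}
\newcommand{\PR}{\mathsf{PR}}
\newcommand{\SST}{\mathsf{SS}}
\newcommand{\STG}{\mathsf{STG}}
\newcommand{\OD}{\mathrm{OD}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\res}{{\upharpoonright}}

\begin{document}
\begin{frontmatter}
\title{Semi-stable extensions of finitary argumentation frameworks:
ultrafilters are not enough, and full choice is not needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
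One of the first questions asked about an argumentation semantics is whether it always has an extension. Every finitary abstract argumentation framework (AAF, for short) has preferred, stage and semi-stable extensions, and Tan, Zhu and Zhang have proved graded versions of these facts by combining ultrafilters with Zorn's lemma. This paper studies the strength of these theorems over $\ZF$. First, the existence of standard semi-stable extensions in all finitary AAFs is shown to be equivalent to the statement that every family of enumerated countable propositional theories has a maximal satisfiable subfamily. It implies the Kinna--Wagner selection principle and a well-ordering of the reals. Second, and this is our main result, it does not imply the axiom of choice, or even countable choice. The proof also shows that, in the basic Cohen model, every set of propositional formulas has a maximal satisfiable subset. Third, the Ultrafilter Theorem proves none of the three standard existence theorems, and it does not prove the semi-stable one even with the help of the other two. Finally, we classify the graded preferred and semi-stable semantics with conflict parameter $\ell$ and defense parameters $m,n$. Existence in all finitary AAFs is false if $m>\min\{\ell,n\}$, equivalent to the axiom of choice if $m\le n<\ell$, and strictly weaker than that axiom, but unprovable from the Ultrafilter Theorem, if $m\le\ell\le n$. All independence results assume that $\ZF$ is consistent.
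\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Dung's theory of AAFs \cite{Dung} allowed infinitely many arguments from the start, since logic programs and default theories usually generate infinitely many. Two later lines of research meet in this paper. One introduces new semantics, such as the stage and semi-stable semantics \cite{Verheij,CCD}, which maximize the set of arguments that are accepted or rejected, and the graded semantics of Grossi and Modgil \cite{GM}, which count attackers and defenders. The other asks how much of the finite theory survives in infinite AAFs, with regard to existence of extensions \cite{BS15}, expressiveness \cite{BS17} and complexity \cite{ASM,XL}.

In the second line a central place is held by the \emph{finitary} AAFs, in which each argument has finitely many attackers. An infinite AAF may have no semi-stable extension, but Caminada and Verheij \cite{CV} conjectured that a finitary one always has. Weydert \cite{Weydert} proved this with first order logic, and Baumann and Spanring \cite{BS15} gave a proof by transfinite induction. Tan, Zhu and Zhang \cite{TZZ} then found a uniform argument for a family of graded semantics. It has two steps: reduced meets modulo an ultrafilter supply upper bounds for chains of ranges, and Zorn's lemma supplies a maximal range.

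These steps rest on different axioms. Zorn's lemma is equivalent to the axiom of choice $\AC$, whereas the Ultrafilter Theorem $\UT$ is strictly weaker \cite{HLevy}. So one may ask whether the existence theorems are at bottom compactness theorems, provable from $\UT$, or forms of $\AC$. For arbitrary AAFs, Spanring \cite{Spanring} showed that the existence of preferred extensions is equivalent to $\AC$. But the natural reduction turns each set of a family into a clique, and so it leaves the finitary class. We show that, for the standard semantics on finitary AAFs, neither alternative is correct.

\paragraph{Paper contribution and related work}
We work over $\ZF$, which we assume to be consistent. The existence statements below concern the class of all finitary AAFs, and they concern the standard (non-graded) semantics unless parameters are mentioned.
\begin{itemize}
\item[(I)] An exact logical equivalent of Weydert's theorem is given (Theorem~\ref{thm:equiv}): every family of enumerated countable propositional theories has a maximal satisfiable subfamily. Hence Weydert's theorem implies that the reals can be well-ordered. Already the existence of stage extensions implies the Kinna--Wagner principle (Proposition~\ref{prop:lower}).

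\item[(II)] Weydert's theorem does not imply countable choice, even together with $\UT$ (Theorem~\ref{thm:main}). This cannot be seen by economizing on the argument of \cite{TZZ}, because that argument extends \emph{any given} range to a maximal one, and this stronger conclusion is equivalent to $\AC$ (Proposition~\ref{prop:pointed}). We replace Zorn's lemma by a greedy construction that accepts whole classes of formulas at once. Its correctness rests on a cloning argument, reminiscent of Zykov's symmetrization of graphs \cite{Zykov}. Maximality principles of this kind are usually equivalents of $\AC$ \cite{RR}. To our knowledge, it has not been observed before that the existence of a maximal satisfiable subset of every set of propositional formulas is not one of them (Theorem~\ref{thm:clone}).

\item[(III)] $\UT$ does not prove the existence of preferred, stage or semi-stable extensions (Theorem~\ref{thm:ut}). For preferred extensions, the counterexample has at most three attackers per argument. Moreover, $\UT$ and the existence of preferred and stage extensions together do not imply the existence of semi-stable extensions (Theorem~\ref{thm:main}).

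\item[(IV)] The graded preferred and semi-stable semantics are classified for all parameters (Theorem~\ref{thm:tri}). In \cite{TZZ}, existence is proved for $m\le\min\{\ell,n\}$, and the fundamental lemma is proved for $m\le\ell\le n$. We show that existence is equivalent to $\AC$ exactly when the first condition holds and the second fails.
\end{itemize}
The set-theoretic tools are classical. The models in (II) are the basic Cohen model and its analogue for subsets of $\omega_1$, and our proof of $\UT$ in them follows Halpern and L\'evy \cite{HLevy}; for $\UT$ in generalized Cohen models see also \cite{Ransom}. In (III) we use Blass's link between $\UT$ and extreme amenability \cite{Blass} and Pincus's transfer theorem, a route also taken by Corson \cite{Corson}.

\paragraph{Paper overview}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:ms} translates ranges into propositional logic and back. Section~\ref{sec:ac} treats the existence statements that need full choice. Section~\ref{sec:model} proves the main result, and Section~\ref{sec:ut} shows that ultrafilters do not suffice. Section~\ref{sec:summary} collects the results.

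\section{Preliminaries}\label{sec:prelim}

This section recalls the graded semantics and the choice principles to which they will be compared.

\begin{convention}
Proofs are carried out in $\ZF$ unless we say otherwise. The parameters $\ell,m,n,\eta$ range over positive integers. We write $\wp(X)$ for the power set of $X$ and $\wp_f(X)$ for the set of its finite subsets.
\end{convention}

\begin{definition}[\cite{Dung,GM}]
An AAF is a pair $F=\langle A,\rightarrow\rangle$ with $A\neq\emptyset$ and ${\rightarrow}\subseteq A\times A$. It is finitary if $a^-\triangleq\{b\mid b\rightarrow a\}$ is finite for each $a\in A$. For $E\subseteq A$ and $k\geq 1$, let $E_k^+$ be the set of arguments with at least $k$ attackers in $E$, and put
\[
N_k(E)\triangleq A-E_k^+,\qquad D_n^m(E)\triangleq N_m(N_n(E)),\qquad \rho(E)\triangleq E\cup E_\eta^+ .
\]
The set $\rho(E)$ is the range of $E$.
\end{definition}

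Thus $a\in D_n^m(E)$ iff fewer than $m$ attackers of $a$ lie outside $E_n^+$. The functions $D_n^m$ and $\rho$ are monotone, and $N_k$ is antitone. In a finitary AAF all three are \emph{finitely determined}: whether $a$ belongs to the value at $E$ depends only on the intersection of $E$ with a finite set determined by $a$.

\begin{definition}[\cite{GM,TZZ}]
A set $E\subseteq A$ is
\begin{itemize}
\item conflict-free if $E\subseteq N_\ell(E)$;
\item admissible if it is conflict-free and $E\subseteq D_n^m(E)$;
\item a complete extension if it is conflict-free and $E=D_n^m(E)$;
\item a preferred extension if it is a maximal complete extension;
\item a stage extension if it is conflict-free and its range is maximal among the ranges of conflict-free sets;
\item a semi-stable extension if it is complete and its range is maximal among the ranges of complete extensions.
\end{itemize}
The standard semantics are those with $\ell=m=n=\eta=1$.
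\end{definition}

\begin{notation}
$\PR^{\ell mn}$, $\STG^{\ell\eta}$ and $\SST^{\ell mn\eta}$ are the statements that every finitary AAF has a preferred, a stage and a semi-stable extension, respectively. In other words, they assert universal definability with respect to finitary AAFs. Superscripts are omitted for the standard semantics.
\end{notation}

\begin{theorem}[{\cite[Sections 3 and 4]{TZZ}}]\label{thm:tzz}
Assume $\AC$. Then $\STG^{\ell\eta}$ holds, and $\PR^{\ell mn}$ and $\SST^{\ell mn\eta}$ hold whenever $m\le\min\{\ell,n\}$. Moreover, in a finitary AAF, the union of a nonempty chain of ranges of complete extensions is contained in the range of a complete extension.
\end{theorem}

The next lemma is also from \cite{TZZ}. We include the proof to make clear that it uses no choice.

\begin{lemma}\label{lem:fund}
Let $F$ be finitary.
\begin{itemize}
\item[a.] If $m\le\ell\le n$, every admissible set is contained in a complete extension. Hence the preferred extensions are the maximal admissible sets.
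\item[b.] If $\eta\ge\ell$, every semi-stable extension is preferred.
\end{itemize}
\end{lemma}
\begin{proof}
($a$) Let $E$ be admissible and $E'=D_n^m(E)$. Then $E\subseteq E'\subseteq D_n^m(E')$. Suppose that some member of $E'$ has at least $\ell$ attackers in $E'$. As $\ell\ge m$, one of them, say $b$, lies in $E_n^+$. As $b\in D_n^m(E)$ and $n\ge m$, one of the attackers of $b$ in $E$ also lies in $E_n^+$. Since $n\ge\ell$, this contradicts the conflict-freeness of $E$. So $E'$ is admissible. The finite iterates of $D_n^m$ at $E$ therefore form an increasing chain of admissible sets. Their union is complete, because $N_\ell$ and $D_n^m$ are finitely determined.

($b$) If $E$ is semi-stable and $E'\supseteq E$ is complete, then $E'\subseteq\rho(E')=\rho(E)$. Also $E'\cap E_\eta^+=\emptyset$, since $E'$ is conflict-free. Hence $E'=E$.
\end{proof}

\begin{lemma}\label{lem:blow}
For all parameters, $\PR^{\ell mn}$ implies $\PR$, and $\SST^{\ell mn\eta}$ implies $\SST$.
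\end{lemma}
\begin{proof}
Let $F=\langle A,\rightarrow\rangle$ be finitary and let $K$ be a set of size $\max\{\ell,m,n,\eta\}$. Define a finitary AAF on $A\times K$ by letting $(a,j)$ attack $(b,k)$ iff $a\rightarrow b$. The members of $\{a\}\times K$ have the same attackers, so every fixed point of $D_n^m$ has the form $E\times K$. For $1\le k\le|K|$ we have $(E\times K)_k^+=E_1^+\times K$. Therefore $E\times K$ is a graded complete extension iff $E$ is a standard complete extension of $F$, and its range is $(E\cup E_1^+)\times K$.
\end{proof}

The following facts can be found in \cite{Jech,HR}. The Ultrafilter Theorem $\UT$ says that every family of subsets of a set with the finite intersection property extends to an ultrafilter. It is equivalent to the existence of an ultrafilter in every nontrivial Boolean algebra, and to the compactness theorem of propositional logic. The Kinna--Wagner principle $\KW$ \cite{KW} says that, for every family of sets with at least two elements each, some function selects a nonempty proper subset of each member. It implies that every set can be linearly ordered. Countable choice implies that $\omega$ injects into every infinite set.

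\section{Range related semantics and maximal satisfiable sets}\label{sec:ms}

A \emph{valuation} over a set $V$ of variables is a subset $X\subseteq V$. We identify a propositional formula with its set of models. Thus a \emph{formula} is a set $C\subseteq\wp(V)$ such that, for some finite $W\subseteq V$, whether $X\in C$ depends only on $X\cap W$. Such sets $W$ are closed under binary intersections, so there is a least one, denoted by $\var(C)$.

\begin{definition}
Let $\mu\in\{1,\omega\}$. A $\mu$-system is a family $(C_{i,t})_{i\in I,\,t<\mu}$ of formulas over a set $V$. For $X\subseteq V$, put
\[
\sat(X)\triangleq\{i\in I\mid X\in C_{i,t}\text{ for all }t<\mu\}.
\]
The valuation $X$ is optimal if there is no $Y$ with $\sat(X)\subsetneq\sat(Y)$. The principle $\MS_\mu$ says that every $\mu$-system has an optimal valuation.
\end{definition}

So $\MS_1$ says that every set of formulas has a maximal satisfiable subset, and $\MS_\omega$ says the same about families of enumerated countable theories. Clearly $\MS_\omega$ implies $\MS_1$. Note that \emph{all} valuations compete, and no formula is required to hold. The next lemma shows that conflict-freeness and admissibility, although they look like such requirements, can be absorbed into the formulas.

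\begin{lemma}\label{lem:retract}
Let $F=\langle A,\rightarrow\rangle$ be finitary.
\begin{itemize}
\item[a.] There is a $1$-system whose sets $\sat(X)$ are exactly the ranges of the conflict-free sets of $F$.
\item[b.] There is an $\omega$-system whose sets $\sat(X)$ are exactly the ranges of the admissible sets of $F$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $V=I=A$. For $X\subseteq A$, put
\[
X^0\triangleq X\cap N_\ell(X),\qquad X^{t+1}\triangleq X^t\cap D_n^m(X^t),\qquad X^\omega\triangleq\bigcap_{t<\omega}X^t ,
\]
and let $C_{a,t}\triangleq\{X\mid a\in\rho(X^t)\}$ for $t<\omega$. Each $C_{a,t}$ is a formula, since the functions involved are finitely determined.

($a$) We have $X^0\subseteq N_\ell(X)\subseteq N_\ell(X^0)$, so $X^0$ is conflict-free. If $X$ is conflict-free, then $X^0=X$. So the system $(C_{a,0})_{a\in A}$ works.

($b$) Being a subset of $X^0$, the set $X^\omega$ is conflict-free. On any finite set it agrees with $X^t$ for all large $t$. If $a\in X^\omega$, then $a\in D_n^m(X^t)$ for all $t$, and hence $a\in D_n^m(X^\omega)$. So $X^\omega$ is admissible. In the same way, using monotonicity, $\rho(X^\omega)=\bigcap_t\rho(X^t)=\sat(X)$. Finally, $X^\omega=X$ if $X$ is admissible.
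\end{proof}

For the converse translation the standard semantics suffices.

\begin{lemma}\label{lem:encode}
Let $\ell=m=n=\eta=1$. For every $\omega$-system with $I\ne\emptyset$ there is a finitary AAF, whose argument set is a disjoint union $B\cup\{z_i\mid i\in I\}$, such that:
\begin{itemize}
\item[a.] For each $X\subseteq V$ there is a complete extension $E_X$ with range $B\cup\{z_i\mid i\in\sat(X)\}$.
\item[b.] Each semi-stable extension has range $\rho(E_X)$ for some optimal $X$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $W_{i,t}=\var(C_{i,t})$. The arguments and their attackers are as follows.
\begin{itemize}
\item For $v\in V$, the arguments $v^\top$ and $v^\bot$ attack each other.
\item For $Y\subseteq W_{i,t}$ with $Y\notin C_{i,t}$, the argument $c_{i,t,Y}$ is attacked by $v^\bot$ for $v\in Y$, and by $v^\top$ for $v\in W_{i,t}-Y$.
\item The argument $u_{i,t}$ is attacked by $w_{i,t}$ and by all $c_{i,t,Y}$.
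\item The argument $w_{i,t}$ is attacked by $u_{i,t+1}$.
\item The argument $z_i$ is attacked by itself and by $u_{i,0}$.
\end{itemize}

($a$) Let $E_X$ consist of $v^\top$ for $v\in X$, of $v^\bot$ for $v\notin X$, of those $c_{i,t,Y}$ with $Y=X\cap W_{i,t}$, of those $u_{i,t}$ such that $X\in C_{i,t'}$ for all $t'\ge t$, and of those $w_{i,t}$ for which $u_{i,t+1}$ has not been included. By inspection, a member of $B$ belongs to $E_X$ iff $E_X$ does not attack it. All attackers of members of $B$ lie in $B$. So $E_X$ is conflict-free, and the members of $B$ that it defends are exactly its own. To defend $z_i$, it would have to contain and attack $u_{i,0}$, which is impossible. Hence $E_X$ is complete, and its range is as stated.

($b$) Let $E$ be semi-stable and $X=\{v\mid v^\top\in E\}$. Suppose $z_i\in\rho(E)$. Then $u_{i,0}\in E$, and admissibility gives $u_{i,t}\in E$ for all $t$ by induction. So $E$ attacks every $c_{i,t,Y}$, which implies $Y\ne X\cap W_{i,t}$. Hence $X\in C_{i,t}$ for all $t$. This shows $\rho(E)\subseteq\rho(E_X)$. Since $\rho(E)$ is maximal, equality holds, and $X$ is optimal by ($a$).
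\end{proof}

\begin{theorem}\label{thm:equiv}
The following hold in $\ZF$.
\begin{itemize}
\item[a.] If $m\le\ell\le n$, then $\SST^{\ell mn\eta}$ is equivalent to $\MS_\omega$ and implies $\PR^{\ell mn}$.
\item[b.] $\MS_1$ implies $\STG^{\ell\eta}$ for all $\ell$ and $\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
($a$) By Lemmas~\ref{lem:blow} and~\ref{lem:encode}, $\SST^{\ell mn\eta}$ implies $\MS_\omega$. Conversely, $\MS_\omega$ and Lemma~\ref{lem:retract}($b$) give an admissible set whose range is maximal among ranges of admissible sets. By Lemma~\ref{lem:fund}($a$) it is contained in a complete extension, and this extension is semi-stable. The last assertion follows by taking $\eta=\ell$ and using Lemma~\ref{lem:fund}($b$).

($b$) Apply Lemma~\ref{lem:retract}($a$).
\end{proof}

These principles entail a considerable amount of choice.

\begin{proposition}\label{prop:lower}
$\SST$ implies that $\wp(\omega)$ can be well-ordered. Each of $\SST$, $\MS_1$ and $\STG$ implies $\KW$.
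\end{proposition}
\begin{proof}
Assume $\SST$, and hence $\MS_\omega$. Take a variable $(S,t)$ for each nonempty $S\subseteq\wp(\omega)$ and $t<\omega$. Take an index $(S,x)$ for each $x\in S$, and let $C_{(S,x),t}$ say that $(S,t)$ is true iff $t\in x$. Let $X$ be optimal and put $x_S=\{t\mid(S,t)\in X\}$. If $x_S\notin S$, then $X$ satisfies no index $(S,x)$, and it can be improved by changing only the variables $(S,t)$. So $S\mapsto x_S$ is a choice function, and Zermelo's argument well-orders $\wp(\omega)$.

By Theorem~\ref{thm:equiv}, it remains to derive $\KW$ from $\STG$. Let $\mathcal S$ be a nonempty family of sets with at least two elements each. We may assume that they are pairwise disjoint. For $x\in\bigcup\mathcal S$, take mutually attacking arguments $x^\top$ and $x^\bot$. For each two-element subset $e=\{x,y\}$ of a member of $\mathcal S$, add a self-attacking argument $e^\top$ attacked by $x^\top,y^\top$, and a self-attacking argument $e^\bot$ attacked by $x^\bot,y^\bot$.

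A stage extension $E$ contains exactly one of $x^\top,x^\bot$, since if it contained neither we could add one. Suppose $x^\top\in E$ for all $x$ in some $S\in\mathcal S$. Replacing a single one of these $x^\top$ by $x^\bot$ removes nothing from the range and adds some $e^\bot$, a contradiction. The case of $\bot$ is symmetric. Hence $\{x\in S\mid x^\top\in E\}$ is a nonempty proper subset of $S$.
\end{proof}

\begin{remark}
Treating formulas as strings would not weaken $\MS_\mu$. The string version, applied to the formulas $x\vee y$ and $\neg x\vee\neg y$ as above, still gives $\KW$. Hence it gives a linear order of the variables, and with it a canonical string for each formula.
\end{remark}

\section{Existence statements equivalent to the axiom of choice}\label{sec:ac}

Full choice appears as soon as some formulas can be made compulsory. One way of doing so is to prescribe a part of the range.

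\begin{proposition}\label{prop:pointed}
For the standard semantics, $\AC$ is equivalent to the following statement: in every finitary AAF, the range of each complete extension is contained in the range of a semi-stable extension.
\end{proposition}
\begin{proof}
Under $\AC$, the statement follows from the last part of Theorem~\ref{thm:tzz} and Zorn's lemma. Conversely, let $\mathcal S$ be a nonempty family of pairwise disjoint nonempty sets. Over $V=\bigcup\mathcal S$, consider the formulas $x$ for $x\in V$, and the formulas $\neg(x\wedge y)$ for distinct $x,y$ in the same member of $\mathcal S$. Apply Lemma~\ref{lem:encode} to them, viewed as constant sequences. A semi-stable extension whose range contains $\rho(E_\emptyset)$ yields an optimal $X$ satisfying all formulas of the second kind. So $X$ meets each member of $\mathcal S$ at most once, and by optimality it meets each member.
\end{proof}

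When the fundamental lemma fails, the semantics itself makes formulas compulsory, because a complete extension must contain all the arguments that it defends.

\begin{theorem}\label{thm:ac}
Let $\Phi$ be $\PR^{\ell mn}$ or $\SST^{\ell mn\eta}$.
\begin{itemize}
\item[a.] If $m>\min\{\ell,n\}$, then $\Phi$ is false.
\item[b.] If $m\le n<\ell$, then $\Phi$ is equivalent to $\AC$.
\end{itemize}
\end{theorem}
\begin{proof}
($a$) Particular cases appear in \cite{GM,TZZ}. Let $k=\min\{\ell,n\}$. Take $k$ unattacked arguments, each attacking all members of a set $Z$ of size $\ell$, and let all members of $Z$ attack one more argument $w$. As $k<m$, a fixed point $E$ of $D_n^m$ contains $Z$ and the unattacked arguments. If $k=\ell$, the members of $Z$ have $\ell$ attackers in $E$. If $k=n$, then $Z\subseteq E_n^+$, so $w\in E$, and $w$ has $\ell$ attackers in $E$. So there is no complete extension.

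($b$) One direction is Theorem~\ref{thm:tzz}. For the other, let $\mathcal S$ be a nonempty family of pairwise disjoint nonempty sets. For $x\in\bigcup\mathcal S$, take a block $P_x$ of $n$ arguments, each attacked by all members of $P_x$, including itself. For each two-element subset $e=\{x,y\}$ of a member of $\mathcal S$, take a block $Z_e$ of $\ell$ arguments, each attacked by all of $P_x\cup P_y$, and an argument $w_e$ attacked by all of $Z_e$. This AAF is finitary.

The members of a block have the same attackers, so a fixed point of $D_n^m$ splits no block. Let $E$ be any set that splits no block, and let $X=\{x\mid P_x\subseteq E\}$. Then $P_x\subseteq E_n^+$ iff $x\in X$, and $Z_e\subseteq E_n^+$ iff $e\cap X\neq\emptyset$. Each block has at least $m$ members, so
\[
D_n^m(E)=E_X\triangleq\bigcup_{x\in X}P_x\ \cup\bigcup_{e\subseteq X}Z_e\ \cup\ \{w_e\mid e\cap X\ne\emptyset\}.
\]
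Thus the fixed points are exactly the sets $E_X$ with $X\subseteq\bigcup\mathcal S$.

If $e\subseteq X$, then $w_e\in E_X$ has $\ell$ attackers in $E_X$. If $X$ contains no $e$, then each member of $E_X$ has at most $n<\ell$ attackers in $E_X$. So $E_X$ is complete iff $X$ meets each member of $\mathcal S$ at most once. If such an $X$ misses $S\in\mathcal S$ and $x\in S$, then $E_{X\cup\{x\}}$ is a larger complete extension. It also has a larger range, since $P_x\cap\rho(E_X)=\emptyset$. Hence any preferred or semi-stable extension gives a choice set for $\mathcal S$.
\end{proof}

\section{Universal definability without the axiom of choice}\label{sec:model}

We now construct models of $\MS_1$ and $\MS_\omega$ in which countable choice fails. The first two subsections adapt known facts about the basic Cohen model \cite{HLevy,Jech}. The new argument is in Subsection~\ref{sub:clone}.

\subsection{The models $\mathcal N_\kappa$}

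Start with the constructible universe $L$. Let $\kappa$ be $\omega$ or $\omega_1^L$, and let $Q=(2^{<\kappa})^L$. Force with the finite partial functions from $\omega$ to $Q$, ordered by coordinatewise extension. A generic filter $G$ gives pairwise distinct functions $g_j\colon\kappa\to2$ for $j<\omega$. Put
\[
\Delta\triangleq\{g_j\mid j<\omega\},\qquad \mathcal N_\kappa\triangleq L(\Delta),\qquad [q]\triangleq\{d\in\Delta\mid q\subseteq d\}\quad(q\in Q).
\]
Then $\mathcal N_\kappa$ is a model of $\ZF$, and $\mathcal N_\omega$ is the basic Cohen model. By genericity, each $[q]$ is infinite, and $d\res\beta\in Q$ for all $d\in\Delta$ and $\beta<\kappa$.

For $s\in\wp_f(\Delta)$, let $\OD_s$ be the class of sets definable in $\mathcal N_\kappa$ from $\Delta$, $s$ and ordinals. It contains all constructible sets. It contains each member of $s$, since $\Delta$ is ordered lexicographically. By the standard theory of $L(\Delta)$ and of ordinal definability, every set in $\mathcal N_\kappa$ lies in some $\OD_s$, and there is a class function $H$, definable in $\mathcal N_\kappa$ from $\Delta$, with $\OD_s=\{H(\xi,s)\mid\xi\text{ an ordinal}\}$.

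\begin{lemma}\label{lem:cont}
The following hold in $\mathcal N_\kappa$.
\begin{itemize}
\item[a.] (Continuity) Suppose that $\varphi(x,d_1,\dots,d_k)$ holds, where $x\in\OD_s$ and the $d_j$ are distinct members of $\Delta-s$. Then, for all sufficiently large $\beta<\kappa$, the sets $[d_j\res\beta]$ are disjoint from each other and from $s$, and $\varphi(x,e_1,\dots,e_k)$ holds whenever $e_j\in[d_j\res\beta]$ for all $j$.
\item[b.] A finite subset of $\Delta$ that lies in $\OD_s$ is contained in $s$. Countable choice fails.
\item[c.] Every set injects into $\lambda\times\wp_f(\Delta)$ for some ordinal $\lambda$.
\item[d.] If $\kappa=\omega_1^L$, every function from $\omega$ to $\kappa$ is bounded.
\end{itemize}
\end{lemma}
\begin{proof}
($a$) Replace $x$ by its definition. We obtain a statement about $\mathcal N_\kappa$ whose parameters are ordinals, $\Delta$, and the $g_j$ with $j$ in the finite set $J$ indexing $s\cup\{d_1,\dots,d_k\}$. Let $p\in G$ force it. Finite permutations of $\omega$ act on the forcing and fix the canonical name of $\Delta$. Every extension of $p\res J$ is compatible with the image of $p$ under some permutation fixing $J$ pointwise. Hence $p\res J$ already forces the statement.

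Let $\beta$ be at least the length of each $p(j)$, and so large that the $g_j\res\beta$ with $j\in J$ are distinct. Given $e_j\in[d_j\res\beta]$, take a finite permutation that fixes the indices of the members of $s$ and sends the index of each $d_j$ to that of $e_j$. It maps $p\res J$ to a condition in $G$ forcing the statement about $e_1,\dots,e_k$.

($b$) By ($a$), a subset of $\Delta$ in $\OD_s$ with a member outside $s$ contains some $[q]$, and so is infinite. In particular, a function from $\omega$ to $\Delta$ in $\OD_s$ has all its values in $s$. So $\omega$ does not inject into the infinite set $\Delta$.

($c$) Given $y$, take $s$ of least size with $y\in\OD_s$, say $y=H(\xi,s)$. Suppose that $y\in\OD_{s'}$ and $d\in s-s'$. Apply ($a$) to $d$, over the finite set $(s\cup s')-\{d\}$. We get $q\in Q$ such that $y=H(\xi,(s-\{d\})\cup\{e\})$ for all $e\in[q]$. This defines $y$ from $s-\{d\}$, contrary to the choice of $s$. So $s$ is the least finite set with $y\in\OD_s$. Send $y$ to $(\xi,s)$, where $\xi$ is least with $y=H(\xi,s)$.

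($d$) Let $f\colon\omega\to\kappa$ be in $\OD_s$, and let $J$ index $s$. By the proof of ($a$), $f(t)=\gamma$ iff some condition in $G\res J$ forces the corresponding instance of the definition of $f$. So $f\in L[G\res J]$. As $Q^J$ is countably closed in $L$, we have $f\in L$, and $f$ is bounded.
\end{proof}

\subsection{The Ultrafilter Theorem in $\mathcal N_\kappa$}

We use the following finite form of the Halpern--L\"auchli theorem. Here $T(h)$ is the $h$-th level of a tree $T$.

\begin{theorem}[\cite{HLauchli}]\label{thm:hl}
Let $T_1,\dots,T_k$ be finitely branching rooted trees of height $\omega$ without terminal nodes. There is $h$ with the following property. For every $2$-colouring of $\prod_jT_j(h)$, there are $h'<h$, nodes $x_j\in T_j(h')$ and sets $M_j\subseteq T_j(h)$ such that $\prod_jM_j$ is monochromatic, and each immediate successor of $x_j$ is equal to or below a member of $M_j$.
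\end{theorem}

\begin{lemma}\label{lem:ut}
$\UT$ holds in $\mathcal N_\kappa$.
\end{lemma}
\begin{proof}
Let $B\in\OD_s$ be a nontrivial Boolean algebra. Run through the subsets of $B$ that lie in $\OD_s$, in the order given by $H$. Add each one if the union still generates a proper filter. The result is a proper filter $U\in\OD_s$ which contains every $\OD_s$ subset of $B$ that generates a proper filter together with $U$. We show that $U$ is an ultrafilter.

Suppose that $b,\neg b\notin U$. Write $b=f(d_1,\dots,d_k)$, where $f\in\OD_s$, $k\geq1$ and the $d_j$ are distinct members of $\Delta-s$. By continuity there are $q_1,\dots,q_k$, with the sets $[q_j]$ disjoint from each other and from $s$, such that $f(\bar e)\in B$ and $f(\bar e),\neg f(\bar e)\notin U$ for all $\bar e\in\prod_j[q_j]$. Call a tuple of finite sets $Y_j\subseteq[q_j]$ \emph{rich} if
\[
\bigvee_{\bar e\in\prod_jY_j}f(\bar e)\in U\qquad\text{and}\qquad\bigvee_{\bar e\in\prod_jY_j}\neg f(\bar e)\in U .
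\]
Enlarging the sets $Y_j$ preserves richness.

\medskip\noindent\textbf{Claim.} Given $r_j\in Q$ extending $q_j$ for $1\le j\le k$, there are finite nonempty sets $R_j\subseteq Q$ of extensions of $r_j$ such that $(Y_1,\dots,Y_k)$ is rich whenever each $Y_j$ meets $[r]$ for every $r\in R_j$.

\medskip
The set $\{f(\bar e)\mid\bar e\in\prod_j[r_j]\}$ is in $\OD_s$ and is not contained in $U$. So, together with $U$, it generates the improper filter. That is, a finite join of complements of its members is in $U$. The same holds with $\neg f$ in place of $f$. Hence there is a rich tuple of finite sets $Z_j\subseteq[r_j]$. By continuity, for some $\beta$ at least the length of each $r_j$, the tuple stays rich when each $z\in\bigcup_jZ_j$ is replaced by any member of $[z\res\beta]$. The sets $R_j=\{z\res\beta\mid z\in Z_j\}$ prove the claim.

\medskip
The rest of the argument may be carried out in $L[G]$, where $\AC$ holds. Build trees $T_j$ with nodes labelled by members of $Q$. The root of $T_j$ is labelled $q_j$. Given the levels $T_j(h')$, apply the claim to the labels of each tuple $(x_1,\dots,x_k)\in\prod_jT_j(h')$, and give $x_j$ an immediate successor labelled $r$ for each $r\in R_j$. All levels are finite.

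Take $h$ from Theorem~\ref{thm:hl}. For each node $x$ of level $h$, pick $d_x\in\Delta$ extending its label. The elements $f(d_{x_1},\dots,d_{x_k})$ generate a finite subalgebra of $B$. As $U$ is proper, this subalgebra has an atom $a$ with $\neg a\notin U$. Colour $(x_1,\dots,x_k)$ according to whether $a$ lies below $f(d_{x_1},\dots,d_{x_k})$ or below its complement. For the sets $M_j$ given by the theorem, the sets $\{d_x\mid x\in M_j\}$ form a rich tuple, by the claim. Since $\prod_jM_j$ is monochromatic, one of the two corresponding joins lies below $\neg a$. So $\neg a\in U$, a contradiction.
\end{proof}

\subsection{Cloning and optimal valuations}\label{sub:clone}

If the index set of a system were well-ordered, we could accept its members one at a time, using compactness at limit stages. In $\mathcal N_\kappa$ we can only well-order certain sets of indices, which we call cells. So we need to know that, if one member of a cell can be accepted, then all its members can be accepted together. This is false for an arbitrary set of earlier decisions, as Proposition~\ref{prop:pointed} suggests. It becomes true when coarse cells are treated before fine ones.

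\begin{theorem}\label{thm:clone}
$\MS_1$ holds in $\mathcal N_\omega$, and $\MS_\omega$ holds in $\mathcal N_{\omega_1^L}$.
\end{theorem}
\begin{proof}
Let $\mu=1$ if $\kappa=\omega$, and $\mu=\omega$ if $\kappa=\omega_1^L$. Work in $\mathcal N_\kappa$, and let $(C_{i,t})_{i\in I,\,t<\mu}$ be a system over $V$. By Lemma~\ref{lem:cont}($c$), after renaming and adding unused variables, we may assume that
\[
I\subseteq V=\lambda\times\wp_f(\Delta).
\]
Fix $s$ such that the system lies in $\OD_s$. For $\beta<\kappa$, define an equivalence relation on $\Delta$ by
\[
d\sim_\beta e\quad\text{iff}\quad d=e,\ \text{ or }\ d,e\notin s\text{ and }d\res\beta=e\res\beta .
\]
A \emph{$\beta$-map} is a function $\pi\colon\Delta\to\Delta$, not necessarily injective, with $\pi(d)\sim_\beta d$ for all $d$. The $\beta$-maps are closed under composition, and every $\beta$-map is a $\gamma$-map for $\gamma\le\beta$. Let $\pi$ act on $V$ by $\pi(\xi,u)=(\xi,\pi[u])$. For a valuation $X$, put $\pi^{-1}X=\{v\mid\pi v\in X\}$.

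Call an index $i=(\xi,u)\in I$ \emph{$\beta$-settled} if the members of $u$ are pairwise inequivalent under $\sim_\beta$, and for every $\beta$-map $\pi$ we have $\pi i\in I$ and
\begin{equation}\label{eq:settled}
\pi^{-1}X\in C_{i,t}\iff X\in C_{\pi i,t}\qquad\text{for all }X\subseteq V\text{ and }t<\mu .
\end{equation}
A $\beta$-settled index is $\beta'$-settled for all $\beta'\ge\beta$.

\medskip\noindent\textbf{Claim 1.} Every $i\in I$ is $\beta$-settled for some $\beta<\kappa$.

\medskip
Let $i=(\xi,u)$ and $u-s=\{d_1,\dots,d_k\}$. Fix $t<\mu$. The members of $\Delta$ occurring in the variables of $\var(C_{i,t})$ form a finite set in $\OD_{s\cup u}$. By Lemma~\ref{lem:cont}($b$), they belong to $s\cup u$. Write $C_{i,t}$ as a Boolean expression $\psi$ in these variables. For $\bar e\in\Delta^k$, let $i[\bar e]$ and $\psi[\bar e]$ result from replacing each $d_j$ by $e_j$. The functions $\bar e\mapsto i[\bar e]$ and $\bar e\mapsto\psi[\bar e]$ are in $\OD_s$, since they are specified by finitely many ordinals, subsets of $s$ and subsets of $\{1,\dots,k\}$.

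By continuity, for all sufficiently large $\beta$ and all $e_j\in[d_j\res\beta]$, we have $i[\bar e]\in I$, and $\psi[\bar e]$ expresses $C_{i[\bar e],t}$. For a $\beta$-map $\pi$, take $e_j=\pi(d_j)$. As $\pi$ fixes $s$ pointwise, $i[\bar e]=\pi i$, and $\psi[\bar e]$ arises from $\psi$ by replacing each variable $v$ by $\pi v$. So (\ref{eq:settled}) holds for this $t$.

Let $\beta_t$ be the least ordinal for which the requirements of being settled hold for this $t$. The supremum of the $\beta_t$ for $t<\mu$ is below $\kappa$. This is trivial if $\mu=1$, and follows from Lemma~\ref{lem:cont}($d$) if $\mu=\omega$. The claim follows.

\medskip
For a $\beta$-settled index $i$, call $\{\pi i\mid\pi\text{ is a }\beta\text{-map}\}$ the \emph{$\beta$-cell} of $i$.

\medskip\noindent\textbf{Claim 2.} If $\gamma\le\beta$, every $\gamma$-cell is closed under $\beta$-maps and consists of $\beta$-settled indices.

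\medskip
It suffices to treat $\beta=\gamma$. Closure follows from composition. Let $i=(\xi,u)$ be $\gamma$-settled, and let $\pi,\sigma$ be $\gamma$-maps. The members of $\pi[u]$ are pairwise inequivalent, $\sigma\pi i\in I$, and
\[
\sigma^{-1}X\in C_{\pi i,t}\iff(\sigma\pi)^{-1}X\in C_{i,t}\iff X\in C_{\sigma\pi i,t}.
\]
So $\pi i$ is $\gamma$-settled, as claimed.

\medskip
The $\beta$-cell of $(\xi,u)$ consists of all $(\xi,u')$ such that $u'$ is obtained by picking one element from each $\sim_\beta$-class that meets $u$. So it is determined by $\beta$, $\xi$, $u\cap s$ and the finite set $\{d\res\beta\mid d\in u-s\}\subseteq Q$. These data can be well-ordered, because $Q\in L$. Hence we can list all pairs $(\beta,K)$, where $K$ is a $\beta$-cell, as $(\beta_\alpha,K_\alpha)_{\alpha<\theta}$ in such a way that
\begin{equation}\label{eq:order}
\alpha<\alpha'\quad\text{implies}\quad\beta_\alpha\le\beta_{\alpha'} .
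\end{equation}
Call $J\subseteq I$ satisfiable if $J\subseteq\sat(X)$ for some $X$. Put $J_0=\emptyset$, take unions at limit ordinals, and let
\[
J_{\alpha+1}\triangleq\begin{cases}J_\alpha\cup K_\alpha&\text{if this set is satisfiable,}\\ J_\alpha&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:ut}, propositional compactness holds, so satisfiability is preserved at limit ordinals. Thus $J_\theta\subseteq\sat(X)$ for some $X$.

\medskip\noindent\textbf{Claim 3.} If $J_\theta\subseteq\sat(Y)$, then $\sat(Y)=J_\theta$.

\medskip
Let $i=(\xi,u)\in\sat(Y)$. By Claim 1, there is $\alpha$ such that $i$ is $\beta_\alpha$-settled and $K_\alpha$ is its $\beta_\alpha$-cell. Write $\beta=\beta_\alpha$. Define a $\beta$-map $\pi$ as follows. If $d$ is equivalent to a member of $u$, which is then unique, let $\pi(d)$ be that member. Otherwise let $\pi(d)=d$.

Then $\pi j=i$ for all $j\in K_\alpha$. By (\ref{eq:order}) and Claim 2, we have $\pi j\in J_\alpha$ for all $j\in J_\alpha$, and every member of $J_\alpha\cup K_\alpha$ is $\beta$-settled. So $\pi j\in\sat(Y)$ for all $j\in J_\alpha\cup K_\alpha$, and (\ref{eq:settled}) gives
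\[
J_\alpha\cup K_\alpha\subseteq\sat(\pi^{-1}Y).
\]
Therefore $K_\alpha$ was added at stage $\alpha$, and $i\in J_\theta$. This proves the claim.

\medskip
By Claim 3, the valuation $X$ is optimal.
\end{proof}

\subsection{Consequences for argumentation}

In $\mathcal N_\omega$ preferred extensions need a separate argument, which builds them along the finite subsets of $\Delta$.

\begin{lemma}\label{lem:pr}
If $m\le\ell\le n$, then $\PR^{\ell mn}$ holds in $\mathcal N_\omega$.
\end{lemma}
\begin{proof}
Let $F=\langle A,\rightarrow\rangle$ be finitary. We may assume that $A\subseteq\lambda\times\wp_f(\Delta)$ and $F\in\OD_s$. For finite $u\subseteq\Delta-s$, put $A_u=A\cap(\lambda\times\wp(s\cup u))$. The lexicographic order of $\Delta$ gives a well-ordering of $A_u$, uniformly in $u$. We have $A_u\cap A_{u'}=A_{u\cap u'}$. By Lemma~\ref{lem:cont}($b$), $A_u$ contains all attackers of its members. So $E\cap A_u$ is admissible whenever $E$ is. Conversely, $E$ is admissible if it is covered by sets $A_u$ for which $E\cap A_u$ is admissible.

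By recursion on $|u|$, we define a maximal admissible subset $E_u$ of $A_u$ containing $E_{u'}$ for all $u'\subsetneq u$. Suppose this has been done for the proper subsets of $u$. For two such subsets $u',u''$, maximality gives $E_{u'}\cap A_{u''}=E_{u'\cap u''}$. So $E^*=\bigcup_{u'\subsetneq u}E_{u'}$ satisfies $E^*\cap A_{u''}=E_{u''}$, and hence is admissible.

Starting from $E^*$, run through $A_u$, and add an argument whenever the result is still contained in an admissible subset of $A_u$. Admissibility is expressed by a set of propositional formulas, so compactness preserves this property at limit stages. Let $E_u$ be the final set. If an admissible subset of $A_u$ contains $E_u$, all its members were added. So $E_u$ is a maximal admissible subset of $A_u$.

As before, $E=\bigcup_uE_u$ is admissible. An admissible $E'\supseteq E$ satisfies $E'\cap A_u=E_u$ for all $u$, so $E'=E$. By Lemma~\ref{lem:fund}($a$), $E$ is preferred.
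\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
If $\ZF$ is consistent, then so are the following theories.
\begin{itemize}
\item[a.] $\ZF+\UT+{}$``countable choice fails'', together with all $\STG^{\ell\eta}$ and with $\SST^{\ell mn\eta}$ and $\PR^{\ell mn}$ for all $m\le\ell\le n$ and all $\eta$.
\item[b.] $\ZF+\UT+\PR+\STG+\neg\SST$.
\end{itemize}
\end{theorem}
\begin{proof}
($a$) This theory holds in $\mathcal N_{\omega_1^L}$, by Lemmas~\ref{lem:cont}($b$) and~\ref{lem:ut} and Theorems~\ref{thm:equiv} and~\ref{thm:clone}.

($b$) The model $\mathcal N_\omega$ satisfies $\UT$, $\PR$ and $\STG$, by Lemmas~\ref{lem:ut} and~\ref{lem:pr} and Theorems~\ref{thm:equiv} and~\ref{thm:clone}. In it, $\Delta\subseteq2^\omega$ cannot be well-ordered, since it is infinite and $\omega$ does not inject into it. So $\SST$ fails by Proposition~\ref{prop:lower}.
\end{proof}

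\section{Ultrafilters are not enough}\label{sec:ut}

Theorem~\ref{thm:main}($b$) shows that $\UT$ does not imply $\SST$. This section shows that it does not imply $\PR$ or $\STG$ either. We use a permutation model \cite{Jech} and two known results.

\begin{theorem}[Pestov \cite{Pestov}]\label{thm:pestov}
The group $\mathrm{Aut}(\mathbb Q,<)$, with the topology of pointwise convergence on the discrete set $\mathbb Q$, is extremely amenable. That is, each of its continuous actions on a nonempty compact Hausdorff space has a fixed point.
\end{theorem}

The same then holds for finite powers of this group, as one sees by passing to the fixed points of one factor after another.

\begin{theorem}[{Pincus \cite{Pincus72,Pincus77}, see \cite[Note 103]{HR}}]\label{thm:pincus}
If the conjunction of $\UT$ and finitely many boundable statements holds in a permutation model, then it is consistent with $\ZF$.
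\end{theorem}

The boundable statements include those of the form $\exists x\,\varphi(x)$ in which the quantifiers of $\varphi$ are restricted to a fixed finite iterate of the power set of $x$. So $\neg\PR$ and $\neg\STG$ are boundable.

\begin{theorem}\label{thm:ut}
If $\ZF$ is consistent, then so is $\ZF+\UT+\neg\PR+\neg\STG+\neg\SST$. The failure of $\PR$ can be witnessed by an AAF in which each argument has at most three attackers.
\end{theorem}
\begin{proof}
For $t\ge1$, order $\mathbb Q^t$ lexicographically. This order is isomorphic to $\mathbb Q$. Let its automorphism group $\Gamma_t$ act on $\mathbb Q^\omega$ by changing the first $t$ coordinates. Then $\Gamma_t\subseteq\Gamma_{t+1}$, and we put $\Gamma=\bigcup_t\Gamma_t$. For $q\in\mathbb Q^t$, define $e_q\colon2^\omega\to\mathbb Q^\omega$ by $e_q(z)=qz$, where juxtaposition is concatenation. Let
\[
P\triangleq\{g\circ e_q\mid g\in\Gamma,\ q\in\mathbb Q^t,\ t\ge1\}.
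\]
The group $\Gamma$ acts on $P$ by composition. For $p\in P$ and a finite binary word $w$, define $p_w\in P$ by $p_w(z)=p(wz)$. This operation commutes with the action. Since $p$ is injective, distinct words $w$ give distinct maps $p_w$.

Identify $P$ with a set of atoms in a universe satisfying $\AC$, and let $\mathcal M$ be the permutation model given by $\Gamma$ and finite supports. For finite $s\subseteq P$, the set
\[
S_t(s)\triangleq\{p(z)\res t\mid p\in s,\ z\in2^\omega\}\subseteq\mathbb Q^t
\]
is finite. A member of $\Gamma_t$ fixes $s$ pointwise iff it fixes $S_t(s)$ pointwise. Let $\Gamma_t(s)$ be the group of these members. It is a finite power of $\mathrm{Aut}(\mathbb Q,<)$. The pointwise stabilizer $\Gamma(s)$ of $s$ in $\Gamma$ is the increasing union of the groups $\Gamma_t(s)$.

\medskip\noindent\textbf{Claim 1.} $\UT$ holds in $\mathcal M$.

\medskip
We argue as in \cite{Blass}. Let $B\in\mathcal M$ be a nontrivial Boolean algebra with support $s$. Form its Stone space in the surrounding universe. Each element of $B$ has a finite support, and therefore an open stabilizer in $\Gamma_t(s)$. So $\Gamma_t(s)$ acts continuously on the Stone space. By Theorem~\ref{thm:pestov}, its set of fixed points is nonempty. These closed sets decrease with $t$, so they have a common point. This point is an ultrafilter of $B$ with support $s$, and hence belongs to $\mathcal M$.

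\medskip\noindent\textbf{Claim 2.} $\PR$ fails in $\mathcal M$.

\medskip
For $p\in P$ and $j\in\{0,1\}$, take arguments $a(p,j)$ and $b(p,j)$. The attackers of $a(p,j)$ are $a(p,1-j)$, $b(p,0)$ and $b(p,1)$. The attackers of $b(p,j)$ are itself and $a(p_j,j)$. This AAF has empty support. Its admissible sets are exactly the sets $E$ of $a$-arguments such that, for every $p$,
\begin{itemize}
\item[(i)] $E$ contains at most one of $a(p,0)$ and $a(p,1)$, and
\item[(ii)] if $E$ contains one of them, it contains $a(p_0,0)$ and $a(p_1,1)$.
\end{itemize}
Let $E\in\mathcal M$ be admissible with support $s$. Take a rational $x$ above all members of $S_1(s)$.

Suppose that $E$ contains $a(e_{xw},j)$ for some binary word $w$ and some $j$. By (ii), it contains $a(e_{xw0},0)$ and $a(e_{xw1},1)$. Let $t$ be the length of $xw0$. Both $xw0$ and $xw1$ lie above $S_t(s)$, so some $g\in\Gamma_t(s)$ maps the first to the second. As $gE=E$, we get $a(e_{xw1},0)\in E$, contrary to (i).

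So $E$ contains no argument $a(e_{xw},j)$. Consequently
\[
E\cup\{a(e_{xwj},j)\mid w\in2^{<\omega},\ j\in\{0,1\}\}
\]
satisfies (i) and (ii). It is strictly larger than $E$, and it has support $s\cup\{e_x\}$. Thus there is no maximal admissible set in $\mathcal M$. By Lemma~\ref{lem:fund}($a$), whose proof is unaffected by atoms, there is no preferred extension.

\medskip\noindent\textbf{Claim 3.} $\STG$ fails in $\mathcal M$.

\medskip
Otherwise, the proof of Proposition~\ref{prop:lower} gives a function $f\in\mathcal M$ selecting a nonempty proper subset of each subset of $P$ in $\mathcal M$ with at least two elements. Let $s$ support $f$, take $x$ as above, and let $O$ be the $\Gamma(s)$-orbit of $e_x$. Then $O\in\mathcal M$, and $O$ contains both $e_x$ and $e_{x+1}$. The nonempty set $f(O)\subseteq O$ is invariant under $\Gamma(s)$, so it equals $O$, a contradiction.

\medskip
Theorem~\ref{thm:pincus} transfers the three claims to $\ZF$, including the bound on the number of attackers. Finally, $\neg\PR$ implies $\neg\SST$ by Theorem~\ref{thm:equiv}.
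\end{proof}

\section{Summarization, discussion and future work}\label{sec:summary}

The preceding sections classify the graded preferred and semi-stable semantics for all values of the parameters.

\begin{theorem}\label{thm:tri}
Assume that $\ZF$ is consistent, and let $\Phi$ be $\PR^{\ell mn}$ or $\SST^{\ell mn\eta}$. Exactly one of the following cases applies.
\begin{itemize}
\item[a.] $m>\min\{\ell,n\}$. Then $\ZF$ refutes $\Phi$.
\item[b.] $m\le n<\ell$. Then $\Phi$ is equivalent to $\AC$ over $\ZF$.
\item[c.] $m\le\ell\le n$. Then $\Phi$ follows from $\AC$ but not from $\UT$, and $\ZF+\UT+\Phi$ does not prove countable choice.
\end{itemize}
\end{theorem}
\begin{proof}
The clauses ($a$) and ($b$) are Theorem~\ref{thm:ac}. The clause ($c$) follows from Theorems~\ref{thm:tzz}, \ref{thm:main}($a$) and~\ref{thm:ut} and Lemma~\ref{lem:blow}.
\end{proof}

Table~\ref{tab:summary} lists the results for the standard semantics.

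\begin{table}[ht]
\centering\small
\caption{Existence statements for finitary AAFs under the standard semantics, over $\ZF$.}\label{tab:summary}
\begin{tabular}{l|c|c|l}
\hline
Statement & Follows from $\UT$ & Implies $\AC$ & Further facts\\
\hline
$\PR$ & no & no & strictly weaker than $\SST$\\
$\STG$ & no & no & strictly weaker than $\SST$\\
$\SST$ & no & no & equivalent to $\MS_\omega$\\
$\SST$ above a given range & no & yes & Proposition~\ref{prop:pointed}\\
\hline
\end{tabular}
\end{table}

The results distinguish two properties of a semantics. Closure under reduced meets, as studied in \cite{TZZ}, is a compactness property, and in the presence of $\AC$ it is all that the existence proofs need. Without $\AC$, it also matters whether arbitrary sets of arguments can be repaired locally, as in Lemma~\ref{lem:retract}. Admissible sets always allow such a repair, and the fundamental lemma passes the benefit on to complete extensions. This is why the condition $m\le\ell\le n$ reappears in Theorem~\ref{thm:tri}, although it plays no role in Theorem~\ref{thm:tzz}.

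Several questions remain open. We do not know whether $\SST$ implies $\UT$; we have shown that ultrafilters are insufficient, not that they are necessary. We also do not know whether $\STG$ implies $\MS_1$, or whether either of $\PR$ and $\STG$ implies the other over $\ZF$. Finally, our lower bounds for stage semantics are proved only for $\ell=\eta=1$, and it would be interesting to extend them to all grades.

\end{document}
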